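# Optimal PAC-Bayes Bounds for Stable Priors under Any Quasi-Convex Data-Processing Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC-Bayes prior may be computed from the training sample if it is insensitive to each example, but the resulting guarantee depends on how sensitivity is measured. We determine the best worst-case guarantee, up to universal constants, for every sensitivity condition that is preserved by post-processing and mixing. This includes all $f$-divergences, all Rényi divergences and $f$-differential privacy. For losses in $[0,1]$ on countable spaces and failure probability at most $1/100$, one formula gives matching upper and lower bounds jointly in the sample size $m$, the relative entropy of the posterior, the confidence, and the Rademacher complexity. As a consequence, such a condition preserves the classical PAC-Bayes rate on all problems if and only if it lets an event of mass $u$ lose only $O(u\sqrt{\log(e/u)/m})$ when one example is replaced.

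## 1 Introduction

For a prior $P$ fixed in advance, PAC-Bayes theory bounds the generalization gap of a posterior $Q$ at the rate $\sqrt{(\mathsf D(Q\|P)+\log(1/\delta))/m}$ [McAllester, 1999, Catoni, 2007]. We call this the *classical rate*. A prior $P_S$ fitted to the sample $S$ can make the relative entropy much smaller, but it can also overfit.

Awasthi et al. [2020] control overfitting by requiring $\rho(P_S,P_{S'})\le\epsilon$ whenever $S$ and $S'$ differ in one point. Their definition allows any divergence $\rho$, and they prove upper bounds for three: the infinite-Rényi divergence, its approximate version, and the $\ell_1$ distance. These bounds have very different forms, and none comes with a lower bound. Their paper closes by proposing the study of other notions of closeness.

We settle the worst-case rate for all quasi-convex divergences that satisfy data processing. Losses take values in $[0,1]$, spaces are countable, and $\delta\le1/100$. We make three contributions.

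1. **One optimal bound for all such divergences.** Theorem 1 gives the worst-case gap up to constants that do not depend on the divergence. No logarithmic factor is lost, and only the values of the divergence on pairs of Bernoulli distributions matter.

2. **A criterion for the classical rate.** Theorem 3 gives a necessary and sufficient condition for the classical rate to hold on all problems. The threshold is the behavior of a Gaussian shift of size $1/\sqrt m$, which is much weaker than infinite-Rényi sensitivity $1/\sqrt m$.

3. **Explicit rates.** Corollary 1 evaluates the formula in five cases. For example, for unrestricted hypothesis sets and $\mathsf D(Q\|P_S)\le\mu$ with $\mu\ge\log(1/\delta)$, sensitivity $\epsilon\le1/3$ in the Rényi divergence of order $a\ge1$ costs $\Theta(\min\{1,\epsilon+\mu/(a+\log(1/\epsilon))\})$.

**Related Work.** Dziugaite and Roy [2018] allow priors selected by a differentially private mechanism. For infinite-Rényi sensitivity $\epsilon$, Rivasplata et al. [2020] prove a bound with additive cost $O(\epsilon)$, so that case of our upper bound is essentially known. Lampert et al. [2026] obtain bounds for priors trained by private SGD. All three works use max-information, which our proof avoids. Foster et al. [2019, Appendix H.2] suggest priors that are stable in total variation or relative entropy. We find the cost of both choices.

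Bassily et al. [2016] study the generalization of algorithms stable in total variation, relative entropy and max-divergence, and prove a lower bound for the last. On-average bounds are known for the $f$-differential privacy of Dong et al. [2022]; see Kulynych and Asoodeh [2026]. For uniform stability, Nguyen-Cung and Nguyen [2026] removed the last logarithm from the bounds of Feldman and Vondrák [2019] and Bousquet et al. [2020], and Dewasurendra [2026] proved a matching lower bound. These results concern the output of the stable algorithm itself. Here the posterior need not be stable, and it can concentrate on events to which the prior gives very little mass.

We use the theorem of Nguyen-Cung and Nguyen only for $\mu<1$. We also borrow the resampling identity of Bousquet and Elisseeff [2002] and the capped exponential weights of smooth boosting, whose stability is exploited by Bun et al. [2020]. Like Dewasurendra's construction, ours relies on a unique extreme feature. It modifies the exponential mechanism [McSherry and Talwar, 2007] so that the leader's mass grows nearly as fast as the divergence permits, an idea familiar from private partition selection [Desfontaines et al., 2022].

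## 2 Preliminaries

A learning problem consists of countable sets $\mathcal Z$ and $\mathcal H$, a distribution $\mathcal D$ on $\mathcal Z$, and a loss $L:\mathcal H\times\mathcal Z\to[0,1]$. Write $L_z=L(\cdot,z)$ and $\langle Q,f\rangle=\mathbb E_{h\sim Q}f(h)$. For $S=(z_1,\dots,z_m)\sim\mathcal D^m$ and independent uniform signs $\sigma_i$, put
$$g_S(h)=\mathbb E_{z\sim\mathcal D}L(h,z)-\frac1m\sum_{i}L(h,z_i),\qquad \mathfrak R_m(\mathcal H)=\frac1m\mathbb E\sup_h\sum_i\sigma_iL(h,z_i).$$
Samples are *neighbors* if they differ in at most one coordinate, in which case $\|g_S-g_{S'}\|_\infty\le1/m$.

We write $\mathsf D=\mathsf D_1$ for relative entropy, $\mathrm{kl}$ for its Bernoulli version, and $\mathsf D_a$ for the Rényi divergence of order $a$. The condition $\mathsf D^\gamma_\infty(P\|P')\le\epsilon$ means that $P(B)\le e^\epsilon P'(B)+\gamma$ for all $B$. The symbols $\lesssim$ and $\asymp$ hide universal constants only. Throughout, $\lambda=\log(1/\delta)$.

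**Definition 1.** *A closeness relation $\sim$ is a reflexive, symmetric relation between distributions on a common countable set with two properties.*

- *If $P\sim P'$, then $KP\sim KP'$ for every Markov kernel $K$.*
- *On each set, the pairs $(P,P')$ with $P\sim P'$ form a convex set.*

*A family of priors $(P_S)$ is sensitive if $P_S\sim P_{S'}$ for all neighbors $S,S'$.*

If a divergence $\rho$ satisfies data processing and is jointly quasi-convex, then $\max\{\rho(P,P'),\rho(P',P)\}\le\epsilon$ is a closeness relation. This covers $f$-divergences and Rényi divergences [van Erven and Harremoës, 2014]. Approximate and $f$-differential privacy also define closeness relations, as does any intersection of closeness relations.

The *modulus* of $\sim$ is
$$\omega(u)=\sup\{b-b':0\le b'\le b\le u,\ \mathrm{Ber}(b)\sim\mathrm{Ber}(b')\},\qquad u\in[0,1].$$
It is nondecreasing, at most $u$, and concave by the second property. Hence it is continuous, and $\omega(u)/u$ is nonincreasing. By the first property,
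$$\langle P-P',\phi\rangle\le\omega(\langle P,\phi\rangle)\qquad\text{whenever }P\sim P'\text{ and }0\le\phi\le1.\tag{1}$$
If $\omega\equiv0$, sensitive priors do not depend on the sample. We exclude this case, so $\omega>0$ on $(0,1]$.

**Definition 2.** *$\mathrm{Gap}(m,\mu,\delta,R)$ is the infimum of the numbers $b$ such that, for every learning problem with $\mathfrak R_m(\mathcal H)\le R$ and every sensitive family,*
$$\mathbb P\Big[\sup_{Q:\,\mathsf D(Q\|P_S)\le\mu}\langle Q,g_S\rangle>b\Big]\le\delta .$$

Taking $R=1$ places no restriction on $\mathcal H$.

## 3 General sensitivity conditions

Our bounds are expressed through the function
$$I(t,p)=\int_0^p\Big(\frac t{\omega(u)}-\frac1u\Big)_+du\ \in[0,\infty].$$
It acts as a rate function for the event that the prior gives mass $p$ to hypotheses with gap of order $t$. Define
$$\theta(p)=\sup\{t\in[0,R]:I(t,p)\le\lambda\},\qquad \pi_\mu(p)=\max\{q\in[0,1]:\mathrm{kl}(q\|p)\le\mu\},$$
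$$\Gamma(\mu)=\sup_{0<p\le1}\theta(p)\,\pi_\mu(p).$$
Informally, the prior can place mass $p$ on gap $\theta(p)$, and the posterior can raise that mass to $\pi_\mu(p)$.

**Theorem 1.** *For every closeness relation with $\omega\not\equiv0$, and all $m\ge1$, $\mu\ge0$, $\delta\in(0,1/100]$ and $R\in(0,1]$,*
$$\mathrm{Gap}(m,\mu,\delta,R)\asymp\min\Big\{1,\ \sqrt{\frac\lambda m}+\min\Big\{R,\sqrt{\frac\mu m}\Big\}+\Gamma(\mu)\Big\}.$$
*The lower bound is attained by finite classification problems with the zero-one loss. With probability at least $1-\delta$, the upper bound also holds for all $Q$ simultaneously, with $\mu=\max\{\mathsf D(Q\|P_S),1\}$.*

We deduce the theorem in Appendix A.1 from the lemmas below. The function $I$ is nondecreasing in both arguments, and
$$I(ct,p)\ge cI(t,p)\qquad(c\ge1).\tag{2}$$
If $I(t,p)>0$, then monotonicity of $\omega(u)/u$ gives
$$\omega(u)<tu\quad\text{and}\quad I(2t,u)\ge I(t,p)+\log(u/p)\qquad\text{for all }u\in[p,1].\tag{3}$$

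Call a family of distributions $(Q_S)$ *$\beta$-stable* if $\|Q_S-Q_{S'}\|_{\rm TV}\le\beta$ for all neighbors. The first lemma selects, in a stable way, the part of the prior that overfits most. The second says that a stable family rarely overfits on an entire Hamming ball. Both are proved in Appendix A.2.

**Lemma 1.** *Let $(P_S)$ be sensitive, $r\in(0,1)$ and $\eta>0$. There is an $(\omega(r)/r+\eta)$-stable family $(Q_S)$ such that, for every $S$ and every distribution $Q\le P_S/r$,*
$$\langle Q_S,g_S\rangle\ge\langle Q,g_S\rangle-\frac{\log(1/r)}{m\eta}.$$

**Lemma 2.** *Let $(Q_S)$ be $\beta$-stable, $\alpha,k>0$ and $A\subseteq\mathcal Z^m$. Suppose that $\langle Q_T,g_T\rangle\ge\beta+2\alpha$ for every $T$ at Hamming distance less than $k$ from $A$. Then $\mathbb P[S\in A]\le2e^{-\alpha k}$.*

Together they give the main estimate. Sensitivity prevents overfitting mass from disappearing quickly, so one bad sample forces a whole ball of bad samples.

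**Lemma 3.** *Let $(P_S)$ be sensitive, $t,y>0$ and $p\in(0,1]$. If $I(t,p)\ge y$ and $mt^2\ge y+\log(1/p)$, then*
$$\mathbb P\big[P_S(g_S>8t)\ge p\big]\le2e^{-y}.$$

*Proof.* We may assume $t\le1/8$. Let $r_0=\inf\{u>0:\omega(u)<tu\}$, which is less than $p$. Put $r=\max\{r_0,pe^{-y}\}$ and
$$V(u)=\int_r^{\max\{u,r\}}\frac{dv}{\omega(v)}.$$
We have $\omega(u)\le tu$ on $[r,1]$. Also $V(p)\ge y/t$. If $r=r_0$, this follows from $I(t,p)\ge y$, and otherwise from $tV(p)\ge\log(p/r)=y$.

Fix $B\subseteq\mathcal H$ and neighbors $T,T'$, and put $u=P_T(B)$ and $u'=P_{T'}(B)$. We claim that $V(u)-V(u')\le2$. This is trivial unless $u>\max\{r,u'\}$. In that case (1) gives $u-u'\le\omega(u)\le u/2$. By concavity $\omega\ge\omega(u)/2$ on $[u',u]$, and the claim follows.

Let $A$ be the event in the statement, and let $k=y/(2t)$. Take $S\in A$, put $B=\{g_S>8t\}$, and let $T$ be at distance less than $k$ from $S$. The claim gives $V(P_T(B))>y/t-2k=0$. Thus $P_T(B)>r$ and $P_T(\cdot\mid B)\le P_T/r$. On $B$ we have $g_T\ge8t-k/m\ge7t$.

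Lemma 1 with $\eta=t$ supplies a single $2t$-stable family such that, for all these $T$,
$$\langle Q_T,g_T\rangle\ge7t-\frac{\log(1/r)}{mt}\ge6t.$$
Apply Lemma 2 with $\alpha=\beta=2t$. ∎

For $\mu<1$ we also need to bound the mean positive gap under the prior. We use the following result, stated for the loss $\langle Q,L_z\rangle$.

**Theorem 2** (Corollary 1 in [Nguyen-Cung and Nguyen, 2026]). *If $(Q_S)$ is $\beta$-stable and $y>0$, then with probability at least $1-e^{-y}$,*
$$|\langle Q_S,g_S\rangle|\le e\big(33\beta(y+2)+\sqrt{2(y+2)/m}\big).$$

**Lemma 4.** *Let $(P_S)$ be sensitive, $t>0$ and $y\ge2$. If $I(t,1)\ge y$ and $mt^2\ge y$, then $\langle P_S,(g_S)_+\rangle\lesssim t$ with probability at least $1-3e^{-y}$.*

The last lemma is a converse to Lemma 3. Lemmas 4 and 5 are proved in Appendices A.3 and A.4.

**Lemma 5.** *Let $\delta\le1/100$, $t\in(0,1]$ and $s=t/1600$, with $ms^2\ge\lambda$. There are a finite classification problem with $\log|\mathcal H|\le52ms^2$ and $\mathfrak R_m(\mathcal H)\le t$, and an event $E$ of probability greater than $\delta$, with the following properties.*

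*(a) For every $S\in E$, some $h$ has $g_S(h)\ge s$.*

*(b) For every $p\in(0,1]$ with $I(t,p)\le\lambda$, there is a sensitive family such that, for all $S\in E$ and $\mu\ge0$, some $Q$ satisfies $\mathsf D(Q\|P_S)\le\mu$ and $\langle Q,g_S\rangle\ge s\,\pi_\mu(p)/17$.*

## 4 Specific sensitivity conditions

We keep the assumptions of Theorem 1. Let $\kappa(x)=e^x\omega(e^{-x})$ for $x\ge0$. This function is nondecreasing and at most $1$. The next lemma, proved in Appendix B.1, simplifies $\Gamma$ in the usual regime $\mu\ge\lambda$.

**Lemma 6.** *For $x\ge0$, we have $\min\{R,\kappa(x)\}\le\theta(e^{-x})\le\min\{R,2\kappa(x+\lambda)\}$. For $\mu\ge\lambda$,*
$$\Gamma(\mu)\asymp\sup_{x\ge\mu}\frac\mu x\min\{R,\kappa(x)\}.$$

**Theorem 3.** *Fix a closeness relation with $\omega\not\equiv0$ and a sample size $m$. Let $K_m$ be the least $K$ such that $\mathrm{Gap}(m,\mu,\delta,1)\le K\sqrt{(\mu+\lambda)/m}$ for all $\mu\ge0$ and $\delta\le1/100$. Then*
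$$K_m\asymp1+\tau\sqrt m,\qquad\text{where }\ \tau=\sup_{0<u\le1}\frac{\omega(u)}{u\sqrt{\log(e/u)}}.$$

*Proof.* Since $\kappa(x)\le\tau\sqrt{1+x}$, Lemma 6 gives $\Gamma(\mu)\le\Gamma(\mu+\lambda)\lesssim\tau\sqrt{\mu+\lambda}$. Theorem 1 then gives the upper bound.

For the lower bound, take $\delta=1/100$. The choice $\mu=0$ shows $K_m\gtrsim1$. For any $x\ge0$ we have $\pi_x(e^{-x})=1$, so $\Gamma(x)\ge\kappa(x)$. Theorem 1 with $\mu=x$ gives $\kappa(x)\lesssim K_m\sqrt{(1+x)/m}$. Hence $\tau\sqrt m\lesssim K_m$. ∎

The following rates are computed in Appendix B.2.

**Corollary 1.** *Let $\epsilon,\gamma\in(0,1/3]$. Each condition below, imposed in both directions, has the stated cost in Theorem 1.*

| | Condition | Order of $\Gamma(\mu)$ | Range |
|---|---|---|---|
| (a) | $\mathsf D_\infty\le\epsilon$ | $\min\{R,\epsilon\}$ | all $\mu,R$ |
| (b) | $\mathsf D_a\le a\epsilon^2$ for all $a>1$ | $\min\{R,\epsilon\sqrt{\mu+\lambda}\}$ | all $\mu,R$ |
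| (c) | $\ell_1$ distance at most $\epsilon$ | $R\,\pi_\mu(\min\{1,\epsilon\lambda/R\})$ | all $\mu,R$ |
| (d) | $\mathsf D_a\le\epsilon$ for one $a\in[1,\infty)$ | $\min\{1,\epsilon+\frac{\mu}{a+\log(1/\epsilon)}\}$ | $\mu\ge\lambda$, $R=1$ |
| (e) | $\mathsf D^\gamma_\infty\le\epsilon$ | $\min\{1,\epsilon+\frac{\mu}{\log(1/\gamma)}\}$ | $\mu\ge\lambda$, $R=1$ |

*In (c), the order is $\min\{R,\epsilon\lambda\}$ at $\mu=0$, and $R\min\{1,\mu/\log(2+R/(\epsilon\lambda))\}$ for $\mu\ge1$.*

These rates show how far the stability bounds of Awasthi et al. [2020] can be improved.

**Infinite-Rényi sensitivity.** Their Theorem 5 contains the terms $\epsilon^{4/5}$, $\epsilon^{2/3}\mathfrak R_m^{1/3}$ and, up to logarithms, $\epsilon\mathfrak R_m\sqrt m$. The optimal cost is $\min\{R,\epsilon\}$. For the classical rate, their hypothesis can be relaxed to (b), which is concentrated differential privacy [Bun and Steinke, 2016], with $\epsilon\asymp1/\sqrt m$. The modulus of (b) has order $u\min\{1,\epsilon\sqrt{\log(e/u)}\}$. By Theorem 3, this modulus cannot be enlarged by more than a constant factor.

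**$\ell_1$ sensitivity.** Their Corollary 1 has the complexity term $(\sqrt\mu+\epsilon m)\mathfrak R_{2m}$ for $\mu\ge2$, and (c) is the optimal replacement. The dependence on $\mathcal H$ is unavoidable. For $\mu\ge1$ and polynomially small $\epsilon$, no bound improves on $R$ by more than a factor $O(\log m)$.

**Finite orders and approximate privacy.** Take $\delta=1/100$ and $\mu\asymp a+\log(1/\epsilon)$ in (d). This shows that the classical rate for all $\mu$ requires $a+\log(1/\epsilon)=\Omega(m)$. At any fixed order, including relative entropy, the sensitivity must therefore be exponentially small. Likewise, (e) shows that an exponentially small slack, as assumed in their Theorem 6, is necessary for that rate.

## 5 Conclusion

For conditions preserved by post-processing and mixing, the worst-case cost of a stable prior is determined up to constants by one concave function. Particular priors may admit better bounds, since our lower bounds use only the sensitivity condition and the Rademacher complexity. Conditions that use the geometry of $\mathcal H$, such as Wasserstein sensitivity, fall outside Definition 1.

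## Broader Impact

This work is theoretical. It may help users of risk certificates check whether a stability or privacy guarantee is strong enough to justify reusing the training data in the prior.

## References

P. Awasthi, S. Kale, S. Karp, and M. Mohri. PAC-Bayes learning bounds for sample-dependent priors. *NeurIPS*, 2020.

R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

M. Bun, M. Carmosino, and J. Sorrell. Efficient, noise-tolerant, and private learning via boosting. *COLT*, 2020.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

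D. Desfontaines, J. Voss, B. Gipson, and C. Mandayam. Differentially private partition selection. *PoPETs*, 2022.

P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *JRSS B*, 2022.

G. K. Dziugaite and D. M. Roy. Data-dependent PAC-Bayes priors via differential privacy. *NeurIPS*, 2018.

V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.

D. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Hypothesis set stability and generalization. *NeurIPS*, 2019. arXiv:1904.04755.

B. Kulynych and S. Asoodeh. Integral probability boundaries. arXiv:2610.38036, 2026.

C. H. Lampert, M. Cairney-Leeming, and H. Zakerinia. From privacy to generalization: Linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222, 2026.

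D. McAllester. PAC-Bayesian model averaging. *COLT*, 1999.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

O. Rivasplata, I. Kuzborskij, C. Szepesvári, and J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. *NeurIPS*, 2020.

T. van Erven and P. Harremoës. Rényi divergence and Kullback-Leibler divergence. *IEEE Transactions on Information Theory*, 2014.

## A Proofs of results in Section 3

### A.1 Proof of Theorem 1

Write $\xi=\sqrt{\lambda/m}$ and $\Gamma=\Gamma(\mu)$.

**Upper bound.** The standard Rademacher bound [Mohri et al., 2018, Theorem 3.3] gives, with probability at least $1-e^{-\lambda}$,
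$$\sup_hg_S(h)\le2R+\xi.\tag{4}$$
Note that if $\theta(p)<R$, then $I(t,p)>\lambda$ for every $t>\theta(p)$. Outside a further event of probability $3e^{-\lambda}$,
$$\langle P_S,(g_S)_+\rangle\lesssim\theta(1)+\xi\le\Gamma+\xi.\tag{5}$$
This follows from (4) if $\theta(1)=R$, and otherwise from Lemma 4 with $t=\theta(1)+\xi$ and $y=\lambda$. It handles the case $\mu=0$.

For $\mu>0$ and $j\ge0$, set
$$\bar\mu=\min\{\mu,1\},\qquad x_j=2^j\max\{\mu,1\},\qquad p_j=\bar\mu e^{-x_j},$$
$$t_j=2\theta(p_{j+1})+\sqrt{\frac{\lambda+x_j+\log(1/p_j)}m}.$$
If $\theta(p_{j+1})<R$, then $I(t_j/2,p_{j+1})>\lambda$, and (3) gives $I(t_j,p_j)\ge\lambda+x_j$. By Lemma 3,
$$P_S(g_S>8t_j)<p_j\tag{6}$$
except with probability $2e^{-\lambda-x_j}$. If $\theta(p_{j+1})=R$, then (6) follows from (4). Thus (4), (5) and all instances of (6) hold together with probability at least $1-6e^{-\lambda}$. We work on this event.

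The number $q=\mu/x_j$ lies in $[p_j,\bar\mu]$, so $\mathrm{kl}(q\|p_j)\le q\log(q/p_j)\le\mu$. Hence $\theta(p_j)\le\Gamma x_j/\mu$. Also $x_j/\mu\ge1$ and $2x_j+\log(1/\bar\mu)\le3x_0(x_j/\mu)^2$. Therefore
$$t_j\le Mx_j/\mu,\qquad\text{where }M=4\Gamma+\xi+\sqrt{3x_0/m}.$$
Put $X=\mu g_S/(16M)$. For $x\ge x_0$, choosing $x_j\in[x,2x)$ in (6) gives $P_S(X>x)\le\bar\mu e^{-x}$. Now
$$\langle P_S,e^{X/2}\rangle\le1+\frac12\int_0^\infty e^{x/2}P_S(X>x)\,dx.$$
The range $x\ge x_0$ contributes at most $\bar\mu$. The range $x<x_0$ contributes at most $e^{\mu/2}-1$ if $\mu\ge1$. If $\mu<1$, it contributes at most $\langle P_S,X_+\rangle$, which is $O(\mu)$ by (5). In both cases $\log\langle P_S,e^{X/2}\rangle\lesssim\mu$.

If $\mathsf D(Q\|P_S)\le\mu$, the Donsker–Varadhan inequality gives
$$\langle Q,X/2\rangle\le\mu+\log\langle P_S,e^{X/2}\rangle\lesssim\mu.$$
Hence $\langle Q,g_S\rangle\lesssim M$. Together with (4) and $g_S\le1$, this is the stated bound, with failure probability $6\delta$. Running the argument with $2\lambda$ in place of $\lambda$ lowers that probability to $6\delta^2\le\delta$. By (2), this at most doubles $\theta$ and $\Gamma$.

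For $\mu=2^k$ with $k\ge0$, the pairs $(p_j,t_j)$ are among those for $\mu=1$, so one event serves all these radii. Convexity of $\mathrm{kl}$ gives $\pi_{2\mu}\le2\pi_\mu$, and so $\Gamma(2\mu)\le2\Gamma(\mu)$. Rounding $\mu$ up to a power of two proves the simultaneous statement.

**Lower bound.** First take a single hypothesis whose loss is a fair bit. Its Rademacher complexity is zero, and $2mg_S$ is a sum of $m$ independent signs. Split these into $b=\min\{m,\lfloor\lambda/2\rfloor\}$ blocks, each of size at least $m/(2b)$.

A sum of $n$ signs is symmetric and has fourth moment at most $3n^2$. By the Paley–Zygmund inequality, it is at least $\sqrt n/4$ with probability at least $(15/16)^2/6>e^{-2}$. Hence $g_S\ge\sqrt{b/m}/12$ with probability greater than $e^{-2b}\ge\delta$, and
$$\mathrm{Gap}\gtrsim\min\{1,\xi\}.$$
In particular, $\mathrm{Gap}\gtrsim t$ for every $t\le\min\{1,1600\xi\}$. Every larger $t\le R$ satisfies the hypotheses of Lemma 5.

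For $t=\min\{R,\sqrt{\mu/m}\}$ in that larger range, use Lemma 5(a) with the uniform prior. Each point mass has relative entropy $\log|\mathcal H|\le\mu$, so $\mathrm{Gap}\gtrsim t$. For $t$ in that range and $p$ with $I(t,p)\le\lambda$, Lemma 5(b) gives $\mathrm{Gap}\gtrsim t\,\pi_\mu(p)$. Thus $\mathrm{Gap}$ is at least a constant times each of $\min\{1,\xi\}$, $\min\{R,\sqrt{\mu/m}\}$ and $\Gamma$. ∎

### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\chi_S=\min\{1,e^{m\eta(g_S-c_S)}\}$, where $c_S$ is chosen by continuity so that $\langle P_S,\chi_S\rangle=r$. Put $Q_S=P_S\chi_S/r$.

Label two neighbors so that $c_S\ge c_{S'}$. Then $\chi_{S'}\ge e^{-\eta}\chi_S$, and
$$r\|Q_S-Q_{S'}\|_{\rm TV}\le\sum_h\chi_S\,(P_S-e^{-\eta}P_{S'})_+\le\eta r+\sum_h\chi_S\,(P_S-P_{S'})_+\le\eta r+\omega(r).$$
The last step is (1) with $\phi=\chi_S\mathbf 1\{P_S>P_{S'}\}$.

For the second claim, write $m\eta(g_S-c_S)=\log\chi_S+m\eta(g_S-c_S)_+$. Where $g_S>c_S$, we have $Q_S=P_S/r\ge Q$. Since also $\log\chi_S\le0$,
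$$m\eta\langle Q_S-Q,g_S\rangle\ge\langle Q_S,\log\chi_S\rangle=\mathsf D(Q_S\|P_S)+\log r\ge\log r.\qquad∎$$

*Proof of Lemma 2.* Let $w(S)=e^{\alpha(k-d(S,A))_+}-1$, where $d$ is the Hamming distance. For neighbors, $w(S)-w(S')\le\alpha(w(S)+1)$. Let $S^i$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. Exchanging $z_i$ and $z_i'$ gives
$$\mathbb E[w(S)\langle Q_S,g_S\rangle]=\frac1m\sum_i\mathbb E\big[w(S)\langle Q_S,L_{z_i'}\rangle-w(S^i)\langle Q_{S^i},L_{z_i'}\rangle\big]\le\beta\,\mathbb Ew+\alpha(\mathbb Ew+1).$$
By hypothesis, the left side is at least $(\beta+2\alpha)\mathbb Ew$. Hence $\mathbb Ew\le1$, and $e^{\alpha k}\mathbb P[S\in A]\le\mathbb E[w+1]\le2$. ∎

### A.3 Proof of Lemma 4

Let $p$ be the largest $u\in(0,1]$ with $\omega(u)\le2t/y$. If $p<1$, then $\omega(p)=2t/y$, so $I(t,1)\le I(t,p)+y/2$. In that case $I(t,p)\ge y/2$, and (3) gives $p>2/y$.

Whether or not $p=1$, we therefore have $I(2t,p)\ge y$ and $\log(1/p)\le y$. By Lemma 3, the set $B=\{g_S>16t\}$ satisfies $P_S(B)<p$ with probability at least $1-2e^{-y}$.

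Adjoin a hypothesis $h_0$ with zero loss. The family $\tilde P_S=(P_S+\mathbf 1_{h_0})/2$ is sensitive. Apply Lemma 1 to it with $r=p/2$ and $\eta=1/\sqrt{my}$. The resulting family $(Q_S)$ is $(4t/(yp)+\eta)$-stable. By Theorem 2, with probability at least $1-e^{-y}$,
$$\langle Q_S,g_S\rangle\lesssim t/p+\sqrt{y/m}.$$
Suppose both events hold. The distribution $Q=P_S\mathbf 1_B/p+(1-P_S(B)/p)\mathbf 1_{h_0}$ is at most $\tilde P_S/r$. Hence
$$\langle P_S,g_S\mathbf 1_B\rangle=p\langle Q,g_S\rangle\le p\langle Q_S,g_S\rangle+p\log(2/p)\sqrt{y/m}\lesssim t.$$
The complement of $B$ contributes at most $16t$ to $\langle P_S,(g_S)_+\rangle$. ∎

### A.4 Proof of Lemma 5

Put $\alpha=100s=t/16$. We use $ms^2\ge\lambda>1$ throughout.

**A binomial estimate.** Let $f(i)=\mathbb P[X=i]$ and $F(i)=\mathbb P[X\ge i]$ for $X\sim\mathrm{Bin}(m,1/2)$. For $0\le i\le m/2+3sm-1$,
$$\frac{f(i+1)}{f(i)}=\frac{m-i}{i+1}\ge1-12s.$$
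Thus $f(i+j)\ge f(i)/2$ whenever $0\le i\le m/2+2sm$ and $0\le j\le1/(24s)$. Summing over $j$ gives $f(i)\le48sF(i)$. Since the case $i<0$ is trivial,
$$F(i+1)\ge(1-48s)F(i)\ge e^{-\alpha/2}F(i)\qquad\text{for all integers }i\le m/2+2sm.\tag{7}$$

**The learning problem.** Set
$$k=\lceil m/2+sm\rceil,\qquad n=\lceil\lambda/\alpha\rceil,\qquad N=\lceil1/(4F(k))\rceil.$$
Then $k+n-1\le m/2+2sm$, and Hoeffding's inequality gives $F(k)<1/4$. By (7) and $F(\lceil m/2\rceil)\ge1/2$,
$$2\le N\le\frac1{2F(k)}\le e^{\alpha(k-m/2)/2}\le e^{51ms^2}.\tag{8}$$
Let the input $z$ be uniform on $\{0,1\}^N$, with label $0$. Take the classifiers $h_0\equiv0$ and $h_j(z)=1-z(j)$ for $1\le j\le N$, with the zero-one loss. Then $\log|\mathcal H|\le52ms^2$, and Massart's lemma gives $\mathfrak R_m(\mathcal H)\le\sqrt{2\log|\mathcal H|/m}\le t$.

The counts $X_j=\sum_{i\le m}z_i(j)$ are independent copies of $X$. We have $g_S(h_j)=X_j/m-1/2$ and $g_S(h_0)=0$. Below, indices of counts range over $1,\dots,N$.

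**The event.** Let $E$ be the union of the disjoint events
$$E_j=\Big\{X_j\ge k+n,\ \sum_{i\ne j}e^{\alpha X_i}<e^{\alpha k}\Big\}.$$
On $E_j$ we have $g_S(h_j)\ge s$, which proves (a).

Let $W_i=\min\{1,e^{\alpha(X_i-k)}\}$. By (7), $\mathbb P[W_i\ge w]\le w^{-1/2}F(k)$ for $w\in(0,1]$, so $\mathbb EW_i\le2F(k)$. Markov's inequality gives $\sum_{i\ne j}W_i<1$ with probability at least $1/2$. This implies the second condition in $E_j$. By independence and (7),
$$\mathbb P[E]\ge\tfrac12NF(k+n)\ge\tfrac18e^{-(\lambda+\alpha)/2}>e^{-\lambda},$$
because $\lambda\ge\log100>2\log8+\alpha$.

**The priors.** Let $r=\sup\{u\in(0,p]:\omega(u)\ge tu/2\}$. This set is nonempty, since otherwise $I(t,p)=\infty$. We have $\omega(u)\ge tu/2$ for $u\le r$. On $(r,p]$ the integrand of $I$ is at least $t/(2\omega(u))$, so
$$8\int_r^p\frac{du}{\omega(u)}\le\frac{16\lambda}t=\frac\lambda\alpha.$$
For $x\le0$, let $\varphi(x)=re^{\alpha x}$. For $x>0$, let $\varphi(x)$ be the largest $u\in[r,p]$ with $8\int_r^udv/\omega(v)\le x$. Then $\varphi$ is continuous, nondecreasing and piecewise $C^1$, with $\varphi'\le\omega(\varphi)/8$. Consequently,
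$$\varphi(x)-\varphi(x-2)\le\omega(\varphi(x))/4\ \text{ for all }x,\qquad\varphi(x)=p\ \text{ for }x\ge\lambda/\alpha.\tag{9}$$
Define
$$\Delta_j(S)=X_j-\frac1\alpha\log\sum_{i\ne j}e^{\alpha X_i},\qquad P_S(h_j)=\frac{\varphi(\Delta_j(S))}{16},$$
and give the remaining mass to $h_0$.

Each $\Delta_j$ changes by at most $2$ between neighbors, and at most one $\Delta_j(S)$ is positive. If $\Delta_j\le0$, then $e^{\alpha\Delta_j}\le2e^{\alpha X_j}/\sum_ie^{\alpha X_i}$. Hence
$$\sum_{j:\,\Delta_j\le0}\varphi(\Delta_j)\le2r.\tag{10}$$
In particular, the mass outside $h_0$ is at most $3/16$, so $P_S$ is a distribution.

**Sensitivity.** For a measure $v$ on $\{h_1,\dots,h_N\}$ with total mass $|v|\le1$, write $[v]=v+(1-|v|)\mathbf 1_{h_0}$. We claim that
$$|v|\le u\le1,\quad0\le v-v'\le cv,\quad0<c<\omega(u)/u\quad\Longrightarrow\quad[v/2]\sim[v'/2].\tag{11}$$
Choose $b'<b\le u$ with $\mathrm{Ber}(b)\sim\mathrm{Ber}(b')$ and $b-b'\ge cu$. The measure $\nu=(v-v')/(b-b')$ is at most $v/u$, so $|\nu|\le1$ and $b\nu\le v$. The kernel sending $1$ to $[\nu]$ and $0$ to $h_0$ shows that $[b\nu]\sim[b'\nu]$. Averaging both sides with $[v-b\nu]=[v'-b'\nu]$ proves (11).

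For neighbors $S,S'$, let $v(h_j)=\varphi(\Delta_j(S))/2$ and $v'(h_j)=\varphi(\Delta_j(S'))/2$. Partition the indices into four groups, some possibly empty. On each group we apply (11), exchanging $v$ and $v'$ if needed.

- Each of the at most two indices with $\max\{\Delta_j(S),\Delta_j(S')\}>0$ forms its own group. Let $u$ be the larger of its two values of $\varphi$. By (9), we may take $c=\omega(u)/(4u)$.
- The other indices form two groups, according to the sign of $v-v'$. By (10), we may take $u=r$ and $c=2\alpha=t/8<\omega(r)/r$.

Averaging the four relations gives $[v/8]\sim[v'/8]$, that is, $P_S\sim P_{S'}$.

**The posterior.** On $E_j$ we have $\Delta_j>n$, so $P_S(h_j)=p/16$ by (9). Let $q=\pi_\mu(p)\ge p\ge r$. Obtain $Q$ from $P_S$ by raising the mass of $h_j$ to $q/16$ and scaling all other masses down by a common factor. By data processing,
$$\mathsf D(Q\|P_S)=\mathrm{kl}(q/16\,\|\,p/16)\le\mathrm{kl}(q\|p)\le\mu.$$
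The hypothesis $h_j$ contributes at least $qs/16$ to $\langle Q,g_S\rangle$.

For $i\ne j$, we have $\Delta_i\le X_i-k<0$. If $g_S(h_i)=-y/m<0$, then
$$Q(h_i)\,|g_S(h_i)|\le\frac q{16}\,e^{-\alpha(k-m/2)}\,\frac{ye^{-\alpha y}}m\le\frac{q\,e^{-\alpha(k-m/2)}}{16\alpha m}.$$
By (8), these terms sum to at most $q/(16\alpha m)\le qs/1600$. Hence $\langle Q,g_S\rangle\ge qs/17$, which proves (b). ∎

## B Proofs of results in Section 4

### B.1 Proof of Lemma 6

If $t\le\kappa(x)$, then $I(t,e^{-x})=0$. If $t>2\kappa(x+\lambda)$, the integrand exceeds $1/u$ on $[e^{-x-\lambda},e^{-x}]$, so $I(t,e^{-x})>\lambda$. This proves the first claim.

For $q\ge e^{-x}$, we have $qx-\log2\le\mathrm{kl}(q\|e^{-x})\le qx$. Therefore
$$\mu/x\le\pi_\mu(e^{-x})\le2\mu/x\qquad(x\ge\mu\ge1).\tag{12}$$
For $x\le\mu$, we have $\pi_\mu(e^{-x})=1$ and $\theta(e^{-x})\le\theta(e^{-\mu})$. Thus $\Gamma(\mu)\asymp\sup_{x\ge\mu}(\mu/x)\theta(e^{-x})$. When $\mu\ge\lambda$, insert the first claim, use $\kappa(x+\lambda)\le\kappa(2x)$, and rescale $x$. ∎

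### B.2 Proof of Corollary 1

The function $I$ is nonincreasing in $\omega$, and multiplying $\omega$ by $c$ replaces $I(t,p)$ by $I(t/c,p)$. It therefore suffices to know $\omega$ up to constants.

Suppose $\mathsf D_a(\mathrm{Ber}(b)\|\mathrm{Ber}(b'))\le\zeta$ with $a>1$. Then $b'\ge e^{-\zeta}b^{a/(a-1)}$, so $b-b'\le b\,(\zeta+\log(e/b)/(a-1))$. The right side increases with $b$. Hence any relation that implies $\mathsf D_a\le\zeta$ satisfies
$$\kappa(x)\le\zeta+\frac{1+x}{a-1}.\tag{13}$$

**(a)** Clearly $\omega(u)\le\epsilon u$. The pair $b=u/2$, $b'=(1-\epsilon/2)b$ gives $\omega(u)\ge\epsilon u/4$. Lemma 6 then yields $\theta\asymp\min\{R,\epsilon\}$, and $\theta(1)\le\Gamma(\mu)\le\sup_p\theta(p)$.

**(b)** Taking $a=1+\sqrt{1+x}/\epsilon$ in (13) gives $\kappa(x)\le3\epsilon\sqrt{1+x}$. For a lower bound, use $\mathcal N(0,1)$ and $\mathcal N(-\epsilon,1)$, whose Rényi divergences are $a\epsilon^2/2$. Threshold both at the point $y\ge0$ where the standard normal tail is $e^{-x}/2$. On $[y,\infty)$ the normal hazard rate is $\gtrsim1+y\asymp\sqrt{1+x}$. Hence
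$$\kappa(x)\asymp\min\{1,\epsilon\sqrt{1+x}\}.$$
Lemma 6 gives the claim for $\mu\ge\lambda$. Monotonicity of $\Gamma$ gives the upper bound for $\mu<\lambda$. Finally, with $\kappa$ replaced by the displayed expression and $t\le1$,
$$I(t,1)=\int_0^\infty\Big(\frac t{\kappa(x)}-1\Big)_+dx\le\int_0^{t^2/\epsilon^2}\frac{t\,dx}{\epsilon\sqrt x}=\frac{2t^2}{\epsilon^2}.$$
Thus $\Gamma(\mu)\ge\theta(1)\gtrsim\min\{R,\epsilon\sqrt\lambda\}$.

**(c)** Here $\omega(u)=\min\{u,\epsilon/2\}$. For $t\le1$, we get $I(t,p)=y-1-\log y$ with $y=\max\{1,2tp/\epsilon\}$. Hence $\theta(p)\asymp\min\{R,\epsilon\lambda/p\}$.

By joint convexity of $\mathrm{kl}$, the function $\pi_\mu$ is concave. It is nonnegative and maximal at $p=1$, so $\pi_\mu(p)$ is nondecreasing and $\pi_\mu(p)/p$ is nonincreasing. The product $\min\{R,\epsilon\lambda/p\}\pi_\mu(p)$ is therefore largest at $p=\min\{1,\epsilon\lambda/R\}$. The two special cases follow from $\pi_0(p)=p$ and (12).

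**(d)** Put $\ell=\log(1/\epsilon)\ge1$. We use the elementary inequality
$$\min\{1,e^{x-y}\}\le x/y\qquad(x\ge1,\ y>0).\tag{14}$$
Pinsker's inequality gives $\omega\le\sqrt\epsilon$, so $\kappa(x)\le2x/\ell$ for $x\ge1$. If $a\ge2$, then (13) also gives $\kappa(x)\le\epsilon+4x/a$. Thus $\kappa(x)\lesssim\epsilon+x/(a+\ell)$ for $x\ge1$.

Conversely, $\kappa\gtrsim\epsilon$ by (a), since $\mathsf D_a\le\mathsf D_\infty$. Let $u=\epsilon2^{-a-1}$. The distributions $(1-2u,u,u)$ and $(1-2u,u/2,3u/2)$ satisfy, in both directions,
$$\mathsf D_a\le\mathsf D_{a+1}\le\tfrac1a\log(1+2^{a+1}u)\le\epsilon.$$
Post-processing gives $\mathrm{Ber}(u)\sim\mathrm{Ber}(u/2)$. Hence $\kappa(x)\ge1/2$ for $x\ge\ell+(a+1)\log2$. Lemma 6 now gives both bounds.

**(e)** We have $\omega(u)\le\min\{u,\epsilon u+\gamma\}$. By (14), $\kappa(x)\le\epsilon+x/\log(1/\gamma)$ for $x\ge1$. Conversely, $\kappa\gtrsim\epsilon$ by (a). Since $\mathrm{Ber}(\gamma)\sim\mathrm{Ber}(0)$, we also have $\kappa(x)=1$ for $x\ge\log(1/\gamma)$. Apply Lemma 6. ∎
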